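# Matrix Completion with the Trace Norm: A Short Proof of the Distribution-Free Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shamir and Shalev-Shwartz (2014) proved that, for a bounded Lipschitz loss, $m\times n$ matrices of trace-norm at most $t$ can be learned from $\mathcal O(t(\sqrt m+\sqrt n))$ entries under any sampling distribution. Their proof separates the entries according to how often they were sampled, and relies on Latała's theorem on inhomogeneous random matrices. We give a short, self-contained proof which needs neither step. A bounded Lipschitz function is Hölder continuous with exponent $1/2$, and this property can be used directly in the usual contraction argument. One computation then yields all three of their inductive bounds, with a smaller, explicit constant and a weaker assumption on the loss. Their worst-case transductive bound follows as well.

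**Keywords:** matrix completion, trace-norm regularization, Rademacher complexity, contraction principle, sample complexity

## 1. Introduction

In matrix completion, a learner sees some entries of a matrix and must predict the others. A standard method is to fit the observations with a matrix of small trace-norm. Early guarantees for this method, such as those of Srebro and Shraibman (2005), assumed uniformly sampled entries. Shamir and Shalev-Shwartz (2014) removed this assumption. Their main theorem (Theorem 2 in their paper) states that for a $b_\ell$-bounded, $l_\ell$-Lipschitz loss and *any* sample $S$, the trace-norm ball of radius $t$ has Rademacher complexity at most

$$\sqrt{9C\,l_\ell b_\ell\,\frac{t(\sqrt m+\sqrt n)}{|S|}},$$

where $C$ is the constant in a theorem of Latała (2005). For $n\times n$ matrices with $t=\Theta(n)$, this gives a sample complexity of order $n^{3/2}$, which is optimal (Hazan et al., 2012).

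In this paper, we prove the same inequality with $\sqrt2$ in place of $9C$. The original proof uses boundedness on the frequently sampled entries and the Lipschitz property on the rest. We instead multiply the two assumptions. If $f$ is $b_\ell$-bounded and $l_\ell$-Lipschitz, then

$$(f(w)-f(w'))^2\le 2b_\ell\cdot l_\ell|w-w'|. \tag{1}$$

This is the only property of the loss that we need. It lets us treat all entries alike, and the sample affects the calculation only through its size. The only spectral norm left to estimate is that of a full matrix of independent signs, which takes two applications of Jensen's inequality. No result from random matrix theory or empirical process theory is assumed, including the contraction principle.

Section 2 fixes notation and recalls the difficulty. Sections 3 and 4 state the results for the inductive and transductive models. Section 5 describes earlier work and the origin of our tools. The proofs are in Section 6, and Section 7 concludes.

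## 2. Setting

Let $X$ be the unknown $m\times n$ matrix and let $\ell$ be a loss function. A sample $S$ is a nonempty sequence of positions $(i_\alpha,j_\alpha)$, $\alpha=1,\dots,|S|$, possibly with repetitions. The trace-norm $\|W\|_{tr}$ is the sum of the singular values of $W$, and the spectral norm $\|W\|_{sp}$ is the largest of them. Expanding $W$ in its singular value decomposition gives

$$\langle A,W\rangle:=\sum_{i,j}A_{i,j}W_{i,j}\le\|A\|_{sp}\|W\|_{tr}. \tag{2}$$

For a nonempty class of matrices $\mathcal W$, we study the empirical Rademacher complexity

$$R_S(\ell\circ\mathcal W)=\frac1{|S|}\,\mathbb E_\sigma\sup_{W\in\mathcal W}\sum_{\alpha=1}^{|S|}\sigma_\alpha\,\ell(W_{i_\alpha,j_\alpha},X_{i_\alpha,j_\alpha}),$$

where the $\sigma_\alpha$ are independent uniform signs. Bounds on this quantity yield learning guarantees both in the inductive model, where $S$ is drawn i.i.d., and in the transductive model, where a set $S$ of distinct positions is split at random into training and test sets (see Shamir and Shalev-Shwartz, 2014, Theorems 1 and 5).

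The difficulty comes from repeated positions. If one removes the loss using only its Lipschitz constant and then applies Equation (2), a sample concentrated on one position gives a bound of order $t/\sqrt{|S|}$. For $t=\Theta(\sqrt{mn})$, this is uninformative until the sample is as large as the matrix.

## 3. Results for the Inductive Model

We state the bound for any loss which satisfies an inequality like Equation (1).

**Theorem 1** *Let $\mathcal W\subseteq\{W:\|W\|_{tr}\le t\}$ be nonempty, and let $K\ge0$. Suppose that for all $i,j$ and all $W,W'\in\mathcal W$,*

$$\big(\ell(W_{i,j},X_{i,j})-\ell(W'_{i,j},X_{i,j})\big)^2\le K\,|W_{i,j}-W'_{i,j}|. \tag{3}$$

*Then for every sample $S$,*

$$R_S(\ell\circ\mathcal W)\le\sqrt{\frac K{\sqrt2}\cdot\frac{t(\sqrt m+\sqrt n)}{|S|}}.$$

The proof is in Subsection 6.1. The theorem covers some losses which are neither bounded nor Lipschitz, such as $\ell(w,x)=\sqrt{|w-x|}$. It also covers each of the three ways in which Shamir and Shalev-Shwartz impose boundedness: on the loss, through a transfer function, or on the entries.

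**Corollary 2** *Let $S$ be any sample, and write $\Delta=t(\sqrt m+\sqrt n)/|S|$.*

*(a) Let $\mathcal W=\{W:\|W\|_{tr}\le t\}$. If each $\ell(\cdot,X_{i,j})$ is $l_\ell$-Lipschitz and at most $b_\ell$ in absolute value, then*

$$R_S(\ell\circ\mathcal W)\le\sqrt{\sqrt2\,l_\ell b_\ell\,\Delta}.$$

*(b) Let $\mathcal W=\{\phi\circ W:\|W\|_{tr}\le t\}$, where $\phi:\mathbb R\to[-b_\phi,b_\phi]$ is $l_\phi$-Lipschitz and acts entrywise. If each $\ell(\cdot,X_{i,j})$ is $l_\ell$-Lipschitz on $[-b_\phi,b_\phi]$, then*

$$R_S(\ell\circ\mathcal W)\le l_\ell\sqrt{\sqrt2\,l_\phi b_\phi\,\Delta}.$$

*(c) Let $\mathcal W=\{W:\|W\|_{tr}\le t,\ \max_{i,j}|W_{i,j}|\le b\}$. If each $\ell(\cdot,X_{i,j})$ is $l_\ell$-Lipschitz on $[-b,b]$, then*

$$R_S(\ell\circ\mathcal W)\le l_\ell\sqrt{\sqrt2\,b\,\Delta}.$$

**Proof** Multiplying two bounds as in Equation (1), we obtain Equation (3) with $K=2l_\ell b_\ell$ in (a), and with $K=2l_\ell^2b$ in (c). In (b), it holds for the loss $\ell(\phi(\cdot),\cdot)$ on the trace-norm ball, with $K=2l_\ell^2l_\phi b_\phi$. ∎

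Parts (a), (b) and (c) are Theorems 2, 3 and 4 of Shamir and Shalev-Shwartz (2014), with $9C$ replaced by $\sqrt2$. To compare the constants, recall that $C$ must satisfy

$$\mathbb E\|Z\|_{sp}\le C\Big(\max_i\big(\textstyle\sum_j\mathbb EZ_{i,j}^2\big)^{1/2}+\max_j\big(\sum_i\mathbb EZ_{i,j}^2\big)^{1/2}+\big(\sum_{i,j}\mathbb EZ_{i,j}^4\big)^{1/4}\Big)$$

for every matrix $Z$ with independent centered entries. A single row of $n$ random signs gives $\sqrt n\le C(\sqrt n+1+n^{1/4})$ for all $n$, so $C\ge1$. Corollary 2 therefore implies the original statements, constants included.

## 4. Results for the Transductive Model

When no position is repeated, the same tools give a bound which does not require boundedness.

**Theorem 3** *Let $\mathcal W=\{W:\|W\|_{tr}\le t\}$, and let each $\ell(\cdot,X_{i,j})$ be $l_\ell$-Lipschitz. If the positions in $S$ are distinct, then*

$$R_S(\ell\circ\mathcal W)\le\sqrt2\,l_\ell\,\frac{t(\sqrt m+\sqrt n)}{|S|}.$$

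This is the first bound in Theorem 6 of Shamir and Shalev-Shwartz (2014), with $\sqrt2$ in place of the larger constant $3C/2$. Their theorem also gives an alternative bound in terms of the row and column counts of $S$, by applying an inequality of Seginer (2000). That refinement is not needed for the distribution-free guarantee, and we do not reprove it.

## 5. Related Work

The closest work is the original proof (Shamir and Shalev-Shwartz, 2011, 2014), and we know of no simpler earlier proof of the full statement. It collects the signs $\sigma_\alpha$ into a matrix $\Gamma$, and splits $\Gamma$ at a threshold on the number of observations of each entry. One part is estimated in the entrywise $1$-norm. The other is handled by contraction, second and fourth moment estimates, and Latała's theorem. We keep the matrix $\Gamma$, the use of Equation (2), and the final balancing of two terms. The split and its two estimates are replaced by one application of the arithmetic-geometric mean inequality.

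Other routes to similar guarantees are known. Hazan et al. (2012) use matrix multiplicative weights to bound the online regret, for convex losses and bounded entries. Shamir and Shalev-Shwartz (2014, Section 8) sketch an argument for clipped predictions based on low-rank approximation. Both routes lose logarithmic factors, and neither gives Corollary 2(a). Foygel et al. (2011) treat weighted trace-norms under arbitrary distributions, using truncation and matrix concentration inequalities.

Our two lemmas use known techniques. Lemma 4 is the contraction principle (Ledoux and Talagrand, 1991), with an additive error carried through the standard coordinate-by-coordinate proof (Meir and Zhang, 2003, Lemma 5; Shalev-Shwartz and Ben-David, 2014, Lemma 26.9). Lemma 5 is a classical estimate, usually proved with nets or Gaussian comparison. Our proof of it specializes the PAC-Bayesian computation of Catoni and Giulini (2017, Proposition 4.1). Zhivotovskiy (2021, Section 2.1) also uses that method to bound singular values without nets. What we add is the reduction to these two lemmas through Equation (3).

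## 6. Proofs of Upper Bounds

Throughout, $e=(i,j)$ ranges over all $mn$ positions, $f_e(w)=\ell(w,X_e)$, and $A$ is an $m\times n$ matrix of independent uniform signs, independent of $\sigma$.

### 6.1 Proof of Theorem 1

Let $\Gamma_e=\sum_{\alpha:(i_\alpha,j_\alpha)=e}\sigma_\alpha$. These variables are independent and symmetric, and $\sum_e\mathbb E\Gamma_e^2=|S|$. In particular, $(A_e\Gamma_e)_e$ has the same distribution as $(\Gamma_e)_e$, so

$$|S|\,R_S(\ell\circ\mathcal W)=\mathbb E_\Gamma\,\mathbb E_A\sup_{W\in\mathcal W}\sum_eA_e\,\Gamma_ef_e(W_e). \tag{4}$$

For any $\lambda>0$ and $W,W'\in\mathcal W$, Equation (3) and the arithmetic-geometric mean inequality give

$$|\Gamma_ef_e(W_e)-\Gamma_ef_e(W'_e)|\le\sqrt{K\Gamma_e^2\,|W_e-W'_e|}\le\lambda|W_e-W'_e|+\frac{K\Gamma_e^2}{4\lambda}.$$

Thus every function $\Gamma_ef_e$ is $\lambda$-Lipschitz up to an additive error, and the errors have expected sum $K|S|/(4\lambda)$. Applying Lemma 4 below with $\Gamma$ fixed, and then averaging over $\Gamma$, we get

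$$|S|\,R_S(\ell\circ\mathcal W)\le\lambda\,\mathbb E\sup_{W\in\mathcal W}\langle A,W\rangle+\frac{K|S|}{8\lambda}. \tag{5}$$

By Equation (2) and Lemma 5 below, the right-hand side is at most

$$\sqrt2\,\lambda t(\sqrt m+\sqrt n)+\frac{K|S|}{8\lambda}.$$

The infimum of this expression over $\lambda>0$ is $\big(K|S|\,t(\sqrt m+\sqrt n)/\sqrt2\big)^{1/2}$. Dividing by $|S|$ proves the theorem. ∎

**Lemma 4** *Let $\mathcal W$ be a nonempty bounded set of matrices, and let $\lambda,c_e\ge0$. Suppose the real functions $g_e$ satisfy $|g_e(W_e)-g_e(W'_e)|\le\lambda|W_e-W'_e|+c_e$ for all $e$ and all $W,W'\in\mathcal W$. Then*

$$\mathbb E\sup_{W\in\mathcal W}\sum_eA_e\,g_e(W_e)\le\lambda\,\mathbb E\sup_{W\in\mathcal W}\langle A,W\rangle+\frac12\sum_ec_e.$$

**Proof** For any position $e$ and any bounded function $F$ on $\mathcal W$,

$$\begin{aligned}
\mathbb E_{A_e}\sup_W\big[F(W)+A_eg_e(W_e)\big]
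&=\tfrac12\sup_{W,W'}\big[F(W)+F(W')+g_e(W_e)-g_e(W'_e)\big]\\
&\le\tfrac12\sup_{W,W'}\big[F(W)+F(W')+\lambda|W_e-W'_e|\big]+\tfrac12c_e\\
&=\mathbb E_{A_e}\sup_W\big[F(W)+\lambda A_eW_e\big]+\tfrac12c_e.
\end{aligned}$$

In the last step, the absolute value can be dropped because $W$ and $W'$ may be interchanged. Apply this inequality to each position in turn, conditioning on the other signs and taking $F$ to be the sum of the other terms. Each application replaces one $g_e(W_e)$ by $\lambda W_e$, at a cost of $c_e/2$. ∎

**Lemma 5** $\ \mathbb E\|A\|_{sp}\le\sqrt2\,(\sqrt m+\sqrt n)$.

**Proof** Fix $s>0$. For $z=(x,y)\in\mathbb R^m\times\mathbb R^n$, define

$$\Phi_A(z)=s\,x^\top Ay-\tfrac12s^2\|x\|^2\|y\|^2.$$

Since $\mathbb E_A\exp(s\,x^\top Ay)=\prod_{i,j}\cosh(sx_iy_j)$ and $\cosh a\le\exp(a^2/2)$, we have $\mathbb E_A\exp\Phi_A(z)\le1$ for every $z$. Now let $z$ be a standard Gaussian vector independent of $A$. By Jensen's inequality,

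$$\mathbb E_A\log\mathbb E_z\exp\Phi_A(z)\le\log\mathbb E_z\mathbb E_A\exp\Phi_A(z)\le0. \tag{6}$$

Put $r=\sqrt{mn}$. For fixed $A$, let $h=(u,v)$ be a pair of top singular vectors, scaled so that $\|u\|^2=\|v\|^2=r$ and $u^\top Av=r\|A\|_{sp}$. Substituting $z\mapsto z+h$ in the Gaussian integral, and using Jensen's inequality again,

$$\begin{aligned}
\log\mathbb E_z\exp\Phi_A(z)&=\log\mathbb E_z\exp\big(\Phi_A(z+h)-z^\top h-\tfrac12\|h\|^2\big)\\
&\ge\mathbb E_z\Phi_A(z+h)-r\\
&=sr\|A\|_{sp}-\tfrac12s^2(m+r)(n+r)-r.
\end{aligned}$$

Average over $A$ and apply Equation (6). As $(m+r)(n+r)=r(\sqrt m+\sqrt n)^2$, this gives

$$\mathbb E\|A\|_{sp}\le\frac s2(\sqrt m+\sqrt n)^2+\frac1s.$$

Take $s=\sqrt2/(\sqrt m+\sqrt n)$. ∎

### 6.2 Proof of Theorem 3

The positions are distinct, so $|\Gamma_e|\le1$ and each $\Gamma_ef_e$ is $l_\ell$-Lipschitz. Apply Lemma 4 to Equation (4) with $\lambda=l_\ell$ and $c_e=0$. By Equation (2), this gives $|S|\,R_S(\ell\circ\mathcal W)\le l_\ell t\,\mathbb E\|A\|_{sp}$, and Lemma 5 completes the proof. ∎

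## 7. Discussion

We have derived the distribution-free trace-norm bound from a single property of the loss, Hölder continuity with exponent $1/2$. This exponent makes the error at each position proportional to $\Gamma_e^2$. The expectations of these squares add up to $|S|$, however the sample is spread over the matrix.

The trace-norm itself is used only after Equation (5). Optimizing that equation directly shows that for any nonempty bounded class $\mathcal W$ and any loss satisfying Equation (3),

$$R_S(\ell\circ\mathcal W)\le\sqrt{\frac K{2|S|}\,\mathbb E\sup_{W\in\mathcal W}\langle A,W\rangle}.$$

To obtain a distribution-free bound for another regularizer, it therefore suffices to analyze the one sample which contains every entry exactly once. The constant in this general inequality cannot be improved: both sides equal $1/2$ when $m=n=|S|=K=1$, $\mathcal W=\{0,1\}$ and $\ell(w,x)=w$. We do not claim that the constant in Theorem 1 is optimal.
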